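# On the Error of Multivariate Singular Spectrum Analysis for Arbitrary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate singular spectrum analysis (mSSA) imputes $N$ time series of length $T$ by truncating the SVD of their stacked Page matrix. Agarwal, Alomar and Shah [1] bounded its error under a model with both spatial and temporal low rank. We determine its error on **every** bounded multivariate time series.

Split the signal into a part confined to $b$ shared frequency bands of width $1/\ell$, a part whose spatial ranks over blocks of length $\ell$ sum to $r$, and a remainder of mean square $\epsilon^2$. With sampling rate $\rho$ and a window of length about $\ell$, the error of mSSA is
$$\min_{\text{splittings}}\Big\{\frac{b+r}{\rho}\Big(\frac1\ell+\frac{\ell}{NT}\Big)+\epsilon^2\Big\}.$$
This is an upper bound at every window, up to a factor $\log T$ and an additive $O(T^{-2})$. It is a lower bound up to $\log^3T$ for most prime windows, and up to $T^{o(1)}$ for most windows, even if an oracle chooses the rank. The proof rests on an inverse theorem for stacked Page matrices, which we derive from a matrix second-moment inequality. We also give a polynomial-time estimator that does as well as mSSA at typical windows on every input, up to logarithms, and is nearly minimax at all scales at once.

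## 1 Introduction

Guarantees for time series methods usually begin by assuming a model. When a method performs well on data from many unrelated sources, one would also like to know the full set of inputs on which it succeeds. We find that set for imputation by mSSA.

**Setup.** A *panel* is a real matrix with one row per time and one column for each of $N$ series. Intervals are sets of integers, and $F_I$ denotes the rows of $F$ in $I$. The latent panel $F=(f_n(t))$, $t\in[0,T)$, is arbitrary subject to $|f_n(t)|\le1$. We set it to zero at other times.

Each entry is observed independently, with known probability $\rho$, as $f_n(t)+\eta_n(t)$. The noise variables are independent and centered, with $\|\eta_n(t)\|_{\psi_2}\le\gamma$ and $\mathbb E\eta_n(t)^2\ge\gamma^{-2}$. Let $Y$ hold the observations divided by $\rho$, with zeros in the missing positions.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and put $\lambda=\log(NT)$. Constants $C,c>0$ depend only on $\gamma$.

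**Goal.** We seek the mean squared imputation error of mSSA as a function of $F$.

### 1.1 Multivariate Singular Spectrum Analysis

For a window length $L$, put $P=\lfloor T/L\rfloor$. The *stacked Page matrix* is
$$M_L(F)=\big[F_{[0,L)},\,F_{[L,2L)},\,\dots,\,F_{[(P-1)L,PL)}\big]\in\mathbb R^{L\times NP}.$$
Since $L$ need not divide $T$, we also form $M_L'(F)$ in the same way from the last $PL$ times. mSSA estimates these two matrices by truncating the SVDs of $M_L(Y)$ and $M_L'(Y)$.

**Why a Converse Is Delicate.** The question behind [1] is under what conditions, and for what reason, this procedure succeeds. That paper gives a sufficient condition: the series are mixtures of $R$ factors, each of approximate Hankel rank $G$.

A single window cannot yield an informative necessary condition, because every low-rank matrix of the right shape is the Page matrix of some panel. We show that structure is forced once mSSA succeeds for a modest fraction of the window lengths.

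### 1.2 Our Contributions

**Inverse Theorem for Stacked Page Matrices.** If the stacked Page matrices are close to rank $k$ for many windows, then the panel is close to a sum of $\tilde O(k)$ shared frequency bands and local spatial factors of total rank $\tilde O(k)$ (Theorem 2.1). The approximation error grows by a constant factor, plus a negligible term. The reverse implication holds at every window (Proposition 2.1).

**Error of mSSA on Every Panel.** Theorem 4.1 gives the formula in the abstract. Shared bands and local factors are therefore the only two reasons for which mSSA works at a typical window, and either one suffices.

**An Estimator That Dominates mSSA.** Knowing every input on which mSSA succeeds lets us compete with it on all of them. Our estimator needs no choice of window or rank, and on some panels its error is polynomially smaller (Theorem 4.2).

*Table 1: Imputation guarantees, up to logarithms and negligible terms. Section 4.1 defines $\mathcal C_\ell^*\le\mathcal C_\ell$.*

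| Method | Signal assumption | Upper bound | Lower bound |
|---|---|---|---|
| mSSA [1] | factor model, balanced spectrum | $\mathrm{poly}(R,G,\rho^{-1})/\sqrt{NT}$ | – |
| mSSA, this work | bounded | $\mathcal C_\ell(F)$ | $\mathcal C_\ell(F)$ for each $F$, most prime windows |
| pSSA, this work | bounded | $\min_\ell\mathcal C_\ell^*(F)$ | matching minimax bound |

### 1.3 Literature Review

**SSA and mSSA.** The classical theory is in [10]. Finite-sample analysis through Page matrices began with [2] for one series and [1] for many. Later versions of [1] obtain the rate $1/\sqrt{\min(N,T)T}$, and [3] allows autoregressive noise. These guarantees all assume a low-rank temporal model. Describing every signal on which a given estimator succeeds is the maxiset viewpoint of [12].

**Hankel Rank and Frequency Content.** Kronecker's theorem identifies sequences of finite Hankel rank with linear recurrences. Iosevich [11] compares effective Hankel rank with Fourier sparsity. Ostrovskii [13] estimates a fully observed recurrence at nearly the parametric rate, and we borrow the dyadic treatment of boundaries used there. A Hankel matrix contains every shift of a window, whereas a Page matrix contains one shift in $L$. This is why a spatial term appears in our theorem.

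**Scaling Arguments.** Our matrix inequality is an analogue of the Chung–Erdős inequality [5]. Rescaling vectors to isotropic position before taking a second moment goes back to Forster [9], and is used in [8] to bound exact ranks of subspace arrangements. We need a version that is stable under Frobenius perturbations. It uses a regularized scaling equation resembling that of Silverstein and Bai [14]. The corresponding rank statement fails over finite fields [7].

**Matrix Estimation.** The upper bound for singular value thresholding is standard; see [17]. Row-sparse plus low-rank matrices are studied under incoherence in [16]. Our pruning step follows the filtering principle of robust statistics [6].

## 2 Band-Plus-Factor Decomposition of a Multivariate Time Series

### 2.1 Bands and Local Factors

A *scale* is a power of two $\ell$ with $4\le\ell\le T/2$. The *windows at scale $\ell$* are the integers in $[\ell,2\ell)$. Write $e(x)=e^{2\pi ix}$ and $\hat x(\theta)=\sum_tx(t)e(-\theta t)$ for $\theta\in\mathbb R/\mathbb Z$.

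**Definition 2.1.** $F$ is *$(b,r,\delta)$-decomposable at scale $\ell$* if $F=B+S+E$ on $[0,T)$, where:

1. $B$ is a panel on $\mathbb Z$ with $\|B\|^2\le NT^2$, and the Fourier transforms of all its columns vanish outside one union of $b$ arcs of length $1/\ell$;
2. $S$ is a panel on $[0,T)$ with $\sum_j\operatorname{rank}S_{[j\ell,(j+1)\ell)}\le r$;
3. $\|E\|\le\delta$.

Here $b$ and $r$ are nonnegative integers. Some cap on $\|B\|$ is needed, since band-limited sequences of huge norm interpolate any finite data.

### 2.2 Examples

**Modulated Carriers.** Let $f_n(t)=\operatorname{Re}\sum_{j\le k}a_{nj}(t)e(\theta_jt)$, with envelopes $a_{nj}$ band-limited to $|\theta|\le1/(2\ell)$ and the norm cap satisfied. Then $b=2k$ and $r=0$. The envelopes of different series may be unrelated.

**Factors Without Dynamics.** If $F$ has rank $R$, then $b=0$ and $r=R\lceil T/\ell\rceil$. The factors may be white noise, and the loadings may even change from block to block.

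**The Model of [1].** By [1, Proposition 2.6], its Page matrices have approximate rank $RG$. Theorem 2.1 below therefore applies with $k=2RG$.

### 2.3 Low Page Rank Is Equivalent to Decomposability

Say that $F$ has *Page rank $k$ with error $\delta$* at window $L$ if $M_L(F)$ and $M_L'(F)$ have approximants whose ranks sum to at most $k$ and whose squared errors sum to at most $\delta^2$. The constants in this section are absolute.

**Proposition 2.1.** If $F$ is $(b,r,\delta)$-decomposable at scale $\ell$, then at every window at that scale it has Page rank $C(b\log T+r)$ with error $C(\delta+\sqrt{N/T})$.

For a nonempty set $\mathcal L$ of windows at scale $\ell$, define
$$\Delta(\mathcal L)=\max_{1\le m\le2T}\#\{L\in\mathcal L:L\mid m\},\qquad\Lambda(\mathcal L)=\frac{\ell\,\Delta(\mathcal L)}{|\mathcal L|}\ge1.$$
The divisor bound gives $\Delta\le T^{o(1)}$ for every $\mathcal L$. For sets of primes, $\Delta\le\log(2T)/\log\ell$. By Chebyshev's estimate there are at least $c\ell/\log\ell$ prime windows, so the set of all of them has $\Lambda\le C\log T$.

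**Theorem 2.1 (Inverse Theorem).** Suppose $F$ has Page rank $k_L$ with error $\delta_L$ at each $L\in\mathcal L$. Let $k$ and $\delta^2$ be the averages of $k_L$ and $\delta_L^2$ over $\mathcal L$. Then $F$ is $(b,r,\delta')$-decomposable at scale $\ell$ with
$$b\le C\Lambda(\mathcal L)\,k\log^2T,\qquad r\le Ck\log T,\qquad\delta'\le C\big(\delta+\|F\|/T\big).$$

**Corollary 2.1.** Under the same hypothesis, the stacked Hankel matrix $H=[F_{[t,t+\ell)}]_{0\le t\le T-\ell}$ has an approximant $H'$ of rank at most $C\Lambda(\mathcal L)k\log^3T$ with
$$\frac{\|H-H'\|^2}{\ell NT}\le C\Big(\frac{\delta^2}{NT}+\frac{k\ell\log T}{T}+\frac1{T^2}\Big).$$

**Interpretation.** When $k\log T\ll T/\ell$, low Page rank at many windows forces low Hankel rank in mean square. In this range a temporal assumption like that of [1] is necessary. The threshold is sharp up to the logarithm, since one white-noise factor has Page rank $O(T/\ell)$. Theorem 2.1 covers both sides of the threshold.

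## 3 Algorithms

Call a scale *admissible* if $\rho\ell\ge2\lambda^2$. Let $C_0\ge1$ be a sufficiently large constant.

### 3.1 mSSA Imputation

Fix a window $L$ at an admissible scale $\ell$, and put $\tau^2=C_0(\ell+NT/\ell)/\rho$.

1. (Form Page Matrices) Build $M_L(Y)$ and $M_L'(Y)$.
2. (Threshold) Discard singular values at most $\tau$, giving $\widehat M$ and $\widehat M'$.
3. (Output) Read each estimate from a matrix that contains its position.

### 3.2 Pruned Spectrogram SSA (pSSA)

**Spectrogram Notation.** Put $d=\lceil3\log_2T\rceil$ and $h=\ell/4$. Let $g$ be the $d$-fold convolution of the uniform distribution on $[0,\lceil h/d\rceil)$. Define the tapers
$$w=g*\mathbf 1_{[h,2h)},\qquad\tilde w=g*\mathbf 1_{[0,3h)}.$$
Let $\Phi=(\ell^{-1/2}e(-\omega i/\ell))_{\omega,i\in[0,\ell)}$, and set
$$A_t(F)=\Phi\operatorname{diag}(w)F_{[t,t+\ell)}.$$
Its rows are indexed by frequencies $\omega$. For a family of $\ell\times N$ matrices $(X_t)$, the panel $\operatorname{Syn}(X_t)$ is obtained by placing $\operatorname{Re}(\operatorname{diag}(\tilde w)\Phi^*X_t)$ at times $[t,t+\ell)$ and summing over $t$.

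**One Pass.** A pass acts on an interval $I\subseteq[0,T)$ at a scale $\ell$ with $\rho\ell\ge\lambda^2$. Put
$$\kappa^2=C_0(\ell+N)/\rho,\qquad\mu^2=C_0\lambda N|I|/(\rho\ell).$$

1. (Form Spectrogram) Compute $Y_t=A_t(Y)$ for all $t\equiv\min I\pmod h$ with $[t,t+\ell)\subseteq I$.
2. (Prune) Start from $\Omega_0=\emptyset$. In round $i$, zero the rows $\Omega_i$ in a copy of each $Y_t$. Let $U_t,V_t$ hold the left and right singular vectors of that copy with singular value above $4\kappa$. Let $q_i$ be the number of such singular values, summed over $t$. Stop if $q_i=0$. Otherwise form $\Omega_{i+1}$ by adding one frequency $\omega$, drawn with probability $q_i^{-1}\sum_t\|\operatorname{row}_\omega U_t\|^2$.
3. (Select) Take the round minimizing $i\mu^2+q_i\kappa^2$, and put $Q_t=V_tV_t^*$ for that round.
4. (Threshold) In the residuals $Y_t(\mathrm{Id}-Q_t)$, keep the frequencies whose squared norm, summed over $t$, exceeds $4\mu^2$. Add $Y_tQ_t$ to obtain $\widehat A_t$.
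5. (Output) Return $\operatorname{Syn}(\widehat A_t)$ on $I$, omitting $\ell$ times at each end.

No frequency is drawn twice, so a pass has at most $\ell+1$ rounds.

**Boundaries.** Run a pass on $[0,T)$ at scale $\ell$. For each $\ell'=\ell/2,\ell/4,\dots$ with $\rho\ell'\ge\lambda^2$, run passes at scale $\ell'$ on the first and on the last $3\ell'$ times. Fewer than $2\lambda^2/\rho$ times remain at each end, and we estimate them by zero. Clip all entries to $[-1,1]$ and call the result $\widehat F_\ell$.

**Choice of Scale.** Split the $NT$ positions into two sets by fair coins. For each set in turn, hide its observations and compute $\widehat F_\ell$ at all admissible scales, with $\rho/2$ in place of $\rho$. On the hidden set, output the candidate that is closest to $Y$ there. This defines $\widehat F$.

## 4 Theoretical Results

### 4.1 Error Metrics

For mSSA we count the errors in both matrices:
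$$\operatorname{Err}_L(F)=\frac1{NT}\,\mathbb E\Big[\|\widehat M-M_L(F)\|^2+\|\widehat M'-M_L'(F)\|^2\Big].$$
This bounds the mean squared imputation error, and equals twice that error when $L\mid T$. Let $\operatorname{Err}_L^{\rm or}\le\operatorname{Err}_L$ be the same quantity when an oracle, seeing $F$ and $Y$, picks the best truncation ranks.

With infima over all decompositions at scale $\ell$, define
$$\mathcal C_\ell(F)=\inf\Big\{\frac{b+r}\rho\Big(\frac1\ell+\frac\ell{NT}\Big)+\frac{\delta^2}{NT}\Big\},\qquad
\mathcal C_\ell^*(F)=\inf\Big\{\frac b{\rho\ell}+\frac{r(\ell+N)}{\rho NT}+\frac{\delta^2}{NT}\Big\}.$$
Since $\ell\le T$, we have $\mathcal C_\ell^*\le\mathcal C_\ell$.

### 4.2 mSSA - Finite Sample Analysis for Every Panel

**Theorem 4.1 (Error of mSSA).** Let $F$ be any panel with entries in $[-1,1]$, and let $\ell$ be admissible.

(i) At every window $L$ at scale $\ell$,
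$$\operatorname{Err}_L(F)\le C\log T\cdot\mathcal C_\ell(F)+CT^{-2}.$$

(ii) For every nonempty set $\mathcal L$ of windows at scale $\ell$,
$$\frac1{|\mathcal L|}\sum_{L\in\mathcal L}\operatorname{Err}^{\rm or}_L(F)\ge\frac{c\,\mathcal C_\ell(F)}{\Lambda(\mathcal L)\log^2T}.$$

(iii) At every window $L$ at scale $\ell$, $\operatorname{Err}^{\rm or}_L(F)\ge c\min\{\|F\|^2/(NT),\ 1/(\rho\sqrt{NT})\}$.

**Corollary 4.1.** For $K\ge1$, the inequality $\operatorname{Err}_L^{\rm or}(F)<\mathcal C_\ell(F)/K$ holds for at most a fraction $C\log^3T/K$ of the prime windows at scale $\ell$. It holds for at most a fraction $T^{o(1)}/K$ of all windows at that scale.

**Interpretation.** For $0<\alpha<2$, the median error over the windows is $T^{-\alpha+o(1)}$ if and only if $\mathcal C_\ell(F)=T^{-\alpha+o(1)}$. No window is much worse than the median one.

Consider the square shape $\ell\asymp\sqrt{NT}$ used in [1]. Modulated carriers have error $O(k\log T/(\rho\sqrt{NT}))$, with no spatial assumption. Factors without dynamics have error $O(R\log T/(\rho N))$, with no temporal assumption. By (iii), a signal of constant power has error at least $c/\sqrt{NT}$ even when both structures are present.

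**Remark 4.1 (Exceptional windows are unavoidable).** Let $f_n(t)=\mathbf 1\{K\mid t\}$, where $K$ is prime, $K\le T/(2\ell)$ and $K^2\tau^2\le NT$. If $K\nmid L$, the Page matrix is a direct sum of $K$ all-ones blocks, each with at least $cNT/K^2$ entries. Lemma C.2 and part (i) give $\mathcal C_\ell\ge cK\tau^2/(NT\log T)$ for large $T$. If $K\mid L$, the rank is one and the error is $O(\tau^2/(NT))$. So the fraction $T^{o(1)}/K$ in Corollary 4.1 is optimal up to $T^{o(1)}$.

**Technical Innovation.** The blocks of a Page matrix start along an arithmetic progression. A random progression is roughly pairwise independent but has no further independence, so matrix concentration does not apply. Lemma A.1 shows that pairwise information suffices. If a random selection of matrices nearly spans a small space, then after removing one fixed small subspace, the individual approximate ranks have a small sum. A symmetry forces the fixed subspace to be spanned by frequencies. It gives the bands, and what is left gives the local factors.

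### 4.3 pSSA - Dominance and Optimality

**Theorem 4.2 (Error of pSSA).** For every panel with entries in $[-1,1]$,
$$\frac{\mathbb E\|\widehat F-F\|^2}{NT}\le C\lambda^3\Big(\min_{\ell\text{ admissible}}\mathcal C_\ell^*(F)+\frac1{\rho NT}+\frac1{T^2}\Big).$$

Taking $K=\log^4T$ in Corollary 4.1 gives the following comparison.

**Corollary 4.2.** For every such panel and every admissible scale, all but a fraction $C/\log T$ of the prime windows $L$ satisfy
$$\frac{\mathbb E\|\widehat F-F\|^2}{NT}\le C\lambda^7\Big(\operatorname{Err}^{\rm or}_L(F)+\frac1{\rho NT}+\frac1{T^2}\Big).$$

**Proposition 4.1 (Minimax Lower Bound).** Let the noise be standard Gaussian, let $\ell$ be admissible, and let $\rho N\ge1$. Over the $(b,r,0)$-decomposable panels with entries in $[-1,1]$, every estimator has worst-case mean squared error at least
$$c\min\Big\{1,\ \frac b{\rho\ell}+\frac{r(\ell+N)}{\rho NT}\Big\}.$$

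**Interpretation.** At $\ell\asymp\sqrt{NT}$, mSSA is within one logarithm of minimax on this whole class, whenever the rate is below one. pSSA is nearly minimax at every admissible scale. For carriers of constant power whose envelopes vary at scale $\ell\asymp T$, its error is $\tilde O(k/(\rho T))$, while that of mSSA stays above $c/\sqrt{NT}$. No incoherence between $B$ and $S$ is required.

## 5 Conclusion

At a typical window, mSSA imputes a panel well exactly when the panel is close to a sum of shared narrow bands and local spatial factors. The cheapest such splitting determines the error.

Our results concern imputation. A white-noise factor can be imputed across series but cannot be forecast, so out-of-sample forecasting needs a different formula. We leave that question open, along with the optimal logarithmic factors.

## Overview of Appendix

Appendix A proves the matrix inequality, and Appendix B proves the results of Section 2. Appendices C and D treat mSSA and pSSA. Throughout, $\Pi^\perp=\mathrm{Id}-\Pi$. For a matrix $X$ with singular values $s_j$ and any $\tau>0$, put
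$$\Psi_\tau(X)=\sum_j\min(s_j^2,\tau^2)=\min_{X'}\big\{\tau^2\operatorname{rank}X'+\|X-X'\|^2\big\}.\tag{1}$$
The second equality is the Eckart–Young theorem. Multiplying $X$ by a contraction does not increase any $s_j$.

## A Proofs - A Matrix Second-Moment Inequality

**Lemma A.1.** Let $(X_i)$ be a finite family of complex matrices with $\ell$ rows. Let $J$ be a random set of indices with $\mathbb P(i\in J)=p$ and $\mathbb P(i,i'\in J)\le\Lambda p^2$ for $i\ne i'$. Write $X_J$ for the horizontal concatenation of the $X_i$ with $i\in J$. Then there is a deterministic orthogonal projector $\Pi$ with
$$\tau^2\operatorname{rank}\Pi\le4\Lambda\,\mathbb E\Psi_\tau(X_J),\qquad p\sum_i\Psi_\tau(\Pi^\perp X_i)\le8\,\mathbb E\Psi_\tau(X_J).$$
If left multiplication by a unitary $D$ permutes the family, then $\Pi$ commutes with $D$.

*Proof.* Rescale so that $\tau=1$. Put $\phi(X)=\sum_js_j^2/(1+s_j^2)$, so that $\phi\le\Psi_1\le2\phi$.

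**Step 1: Scaling.** On matrices $\Sigma\succeq\mathrm{Id}$, consider the map
$$\Sigma\mapsto\mathrm{Id}+\Lambda p\sum_iX_i(\mathrm{Id}+X_i^*\Sigma^{-1}X_i)^{-1}X_i^*.$$
It is continuous, increasing in the semidefinite order, and bounded by $\mathrm{Id}+\Lambda p\sum_iX_iX_i^*$. Its iterates from $\mathrm{Id}$ therefore increase to a fixed point $\Sigma$. Under the symmetry hypothesis every iterate commutes with $D$, and so does $\Sigma$.

Define
$$W_i=\Sigma^{-1/2}X_i(\mathrm{Id}+X_i^*\Sigma^{-1}X_i)^{-1}X_i^*\Sigma^{-1/2},\qquad W=\sum_{i\in J}W_i,\qquad\overline W=\mathbb EW.$$
Then $0\preceq W_i\preceq\mathrm{Id}$ and $\operatorname{tr}W_i=\phi(\Sigma^{-1/2}X_i)$. The fixed-point equation reads
$$\Sigma^{-1}+\Lambda\overline W=\mathrm{Id}.\tag{2}$$

**Step 2: Second moment.** We have $X_JX_J^*\succeq\Sigma^{1/2}W\Sigma^{1/2}$. The function $H\mapsto\operatorname{tr}H(\mathrm{Id}+H)^{-1}$ is increasing on positive semidefinite matrices. Using also $x^{-1}\ge1-x/4$ for $x>0$, we get
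$$\phi(X_J)\ge\operatorname{tr}W(\Sigma^{-1}+W)^{-1}\ge\operatorname{tr}W-\tfrac14\operatorname{tr}(W\Sigma^{-1})-\tfrac14\operatorname{tr}W^2.$$
Since $\operatorname{tr}W_i^2\le\operatorname{tr}W_i$ and $\operatorname{tr}W_iW_{i'}\ge0$, the hypothesis gives $\mathbb E\operatorname{tr}W^2\le\operatorname{tr}\overline W+\Lambda\operatorname{tr}\overline W^2$. By (2),
$$\mathbb E\phi(X_J)\ge\tfrac34\operatorname{tr}\overline W-\tfrac14\operatorname{tr}\overline W(\Sigma^{-1}+\Lambda\overline W)=\tfrac12\operatorname{tr}\overline W.\tag{3}$$

**Step 3: Rounding.** Let $\Pi$ be the spectral projector of $\Sigma$ for eigenvalues above $2$. By (2),
$$\operatorname{rank}\Pi\le2\operatorname{tr}(\mathrm{Id}-\Sigma^{-1})=2\Lambda\operatorname{tr}\overline W.$$
Also $\Pi^\perp\preceq2\Sigma^{-1}$, so $\phi(\Pi^\perp X_i)\le2\phi(\Sigma^{-1/2}X_i)$. Hence $p\sum_i\Psi_1(\Pi^\perp X_i)\le4\operatorname{tr}\overline W$. Both claims now follow from (3). ∎

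## B Proofs - Page Rank and Decomposability

### B.1 Helper Lemmas

**Lemma B.1 (Tapers).**

(i) If $t$ ranges over one residue class modulo $h$, then
$$\operatorname{Syn}(A_t(F))=F,\qquad\sum_t\|A_t(F)\|^2\le\|F\|^2,\qquad\|\operatorname{Syn}(X_t)\|^2\le4\sum_t\|X_t\|^2.$$

(ii) The Fourier transforms of $w$ and $\tilde w$ have modulus at most $T^{-2}$ when $4d/\ell\le|\theta|\le1/2$.

(iii) Some linear combination $w^\circ$ of at most $24d$ exponentials satisfies $|w-w^\circ|\le T^{-2}$ on $[-\ell,2\ell)$.

*Proof.* The distribution $g$ is supported in $[0,h)$. So both tapers take values in $[0,1]$ and are supported in $[0,\ell)$. Moreover $\tilde ww=w$, and the translates of $w$ by multiples of $h$ sum to one. Each time lies in four of the intervals $[t,t+\ell)$. This gives (i).

For $|\theta|\ge d/h$ we have $|\hat g(\theta)|\le(2\lceil h/d\rceil|\theta|)^{-d}\le2^{-d}\le T^{-3}$, which gives (ii). For (iii), expand $w$ on $[-\ell,2\ell)$ by the discrete Fourier transform of length $3\ell$, and drop the frequencies covered by (ii). ∎

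**Lemma B.2 (Bands Have Low Rank).** Let $B$ be as in Definition 2.1, and let $L\le2\ell$. There is a subspace of $\mathbb R^L$ of dimension at most $Cb\log T$ that approximates every length-$L$ segment of every column $B_n$ to entrywise error $T^{-2}\|B_n\|$.

*Proof.* Write $B_n(u+i)=\int\hat B_n(\theta)e(\theta u)e(\theta i)\,d\theta$ for $i\in[0,L)$. Assign each $\theta$ in the spectrum to one arc containing it, with center $\theta_a$. Then $|2\pi(\theta-\theta_a)i|\le2\pi$.

Replace $e((\theta-\theta_a)i)$ by its first $q$ Taylor terms. The resulting error is at most $(2\pi)^q\|\hat B_n\|_{L^1}/q!$, which is at most $T^{-2}\|B_n\|$ for $q=\lceil C\log T\rceil$. The approximant lies in the span of the $bq$ vectors $(i^je(\theta_ai))_i$ with $j<q$. Taking real parts at most doubles the dimension. ∎

### B.2 Proof of Proposition 2.1

By Lemma B.2, each Page matrix of $B$ is within squared error $T\cdot T^{-4}\|B\|^2\le N/T$ of a matrix of rank at most $Cb\log T$. Each block of length $\ell$ meets at most two blocks of length $L$, so each Page matrix of $S$ has rank at most $2r$. Each Page matrix of $E$ has norm at most $\delta$. ∎

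### B.3 Proof of Theorem 2.1

If $k=0$ or $F=0$, take $B=S=0$. Otherwise put $\beta=\delta^2+\|F\|^2/T^2$ and, in this proof only, $\tau^2=\beta/(dk)$. Write $A_t=A_t(F)$ and $\Lambda=\Lambda(\mathcal L)$.

**Step 1: A random progression.** Let $D=\operatorname{diag}(e(-\omega/\ell))_{\omega\in[0,\ell)}$. Consider the family
$$X_{u,s}=D^sA_{u+s},\qquad0\le s<\ell,\quad-\ell<u+s<T.$$
It consists of the matrices $D^sA_t$ for all $s$ modulo $\ell$ and all $-\ell<t<T$. Left multiplication by $D$ therefore permutes it.

Draw $L$ uniformly from $\mathcal L$, and then $a$ uniformly modulo $L$. For each $u$, draw $s_u$ independently and uniformly from $[0,\ell)$. Let $J$ consist of those indices of the family that have the form $(u,s_u)$ with $u\equiv a\pmod L$.

Each index has probability $p=\mathbb E[1/L]/\ell\ge1/(2\ell^2)$. Two indices with the same $u$ never occur together. If $u\ne u'$, both can occur only when $L$ divides $u-u'$, and $|u-u'|\le2T$. Their joint probability is thus at most
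$$\frac{\Delta(\mathcal L)}{|\mathcal L|}\cdot\frac1\ell\cdot\frac1{\ell^2}=\frac{\Lambda}{\ell^4}\le4\Lambda p^2.$$

**Step 2: $X_J$ is nearly of low rank.** Fix an outcome of the draws. Define a panel $\widetilde F$ using the approximant of $M_L(F)$ on $[0,PL)$, that of $M_L'(F)$ on $[PL,T)$, and zero elsewhere. Then $\|F-\widetilde F\|\le\delta_L$.

The columns of all blocks $\widetilde F_{[jL,(j+1)L)}$, $j\in\mathbb Z$, lie in one space of dimension at most $k_L$. Indeed, the columns of the final partial block are images of columns of the second approximant under a fixed linear map.

For $u\equiv a\pmod L$, the interval $[u,u+2\ell)$ lies within three consecutive blocks, at an offset that depends only on $a$. So the columns of all these matrices $\widetilde F_{[u,u+2\ell)}$ lie in one space of dimension at most $3k_L$.

Changing the summation variable in the definition of $A_{u+s}$ gives
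$$X_{u,s}=[\Phi\ \ \Phi]\,\operatorname{diag}\big(w(i-s)\big)_{i\in[0,2\ell)}\,F_{[u,u+2\ell)}.\tag{4}$$
In (4), replace $w$ by $w^\circ$ and $F$ by $\widetilde F$. For every $s$, the matrix $\operatorname{diag}(w^\circ(i-s))$ is a combination of the same $24d$ diagonal matrices. The modified $X_J$ therefore has rank at most $72dk_L$.

The replacement changes $X_{u,s}$ in norm by at most
$$\sqrt2\,\Big(T^{-2}\|F_{[u,u+2\ell)}\|+2\|(F-\widetilde F)_{[u,u+2\ell)}\|\Big).$$
These intervals cover each time at most twice. By (1),
$$\Psi_\tau(X_J)\le C\big(\tau^2dk_L+\delta_L^2+\|F\|^2/T^2\big),$$
and so $\mathbb E\Psi_\tau(X_J)\le C\beta$.

**Step 3: The frequencies.** Apply Lemma A.1. Since $D$ has distinct eigenvalues, $\Pi$ is the coordinate projector onto a set $\Omega$ of frequencies. We obtain
$$|\Omega|\le C\Lambda dk,\qquad\frac1{2\ell}\sum_t\Psi_\tau(\Pi^\perp A_t)\le p\sum_{u,s}\Psi_\tau(\Pi^\perp X_{u,s})\le C\beta.$$
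Hence one residue class modulo $h=\ell/4$ has $\sum_t\Psi_\tau(\Pi^\perp A_t)\le C\beta$. Restrict $t$ to that class from now on.

**Step 4: The local factors.** By (1), we can write $\Pi^\perp A_t=A_t'+A_t''$ with
$$\sum_t\operatorname{rank}A_t'\le Cdk,\qquad\sum_t\|A_t''\|^2\le C\beta.$$
Put $B_0=\operatorname{Syn}(\Pi A_t)$, $S=\operatorname{Syn}(A_t')$ and $E_0=\operatorname{Syn}(A_t'')$. Lemma B.1(i) gives $F=B_0+S+E_0$, with $\|B_0\|\le2\|F\|$ and $\|E_0\|^2\le C\beta$.

The summand of $S$ indexed by $t$ has rank at most $2\operatorname{rank}A_t'$ and meets at most two blocks of length $\ell$. Thus $r\le Cdk$.

**Step 5: The bands.** Column $n$ of $B_0$ is the real part of
$$\sum_t\sum_{\omega\in\Omega}c_{t,\omega}\,\ell^{-1/2}\,\tilde w(\cdot-t)\,e\big(\omega(\cdot-t)/\ell\big).$$
There are at most $7T$ coefficients, and $\|c\|\le\|f_n\|$. Let $\Theta$ be the set of points within $4d/\ell$ of $\pm\Omega/\ell$. By Lemma B.1(ii) and Cauchy–Schwarz, the Fourier transform of this column has modulus at most $T^{-2}\sqrt{7T/\ell}\,\|f_n\|\le\|f_n\|/T$ outside $\Theta$.

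Let $B$ be the Fourier restriction of $B_0$ to $\Theta$. It is real because $\Theta$ is symmetric. It satisfies $\|B-B_0\|\le\|F\|/T$ and $\|B\|^2\le4NT\le NT^2$. Finally, $\Theta$ is covered by $16d|\Omega|\le C\Lambda d^2k$ arcs of length $1/\ell$. Restricting $S$ and $E=E_0+B_0-B$ to $[0,T)$ completes the proof. ∎

### B.4 Proof of Corollary 2.1

Take the decomposition of Theorem 2.1. The panel $S$ is nonzero on at most $r$ blocks, and these meet at most $2r\ell$ of the intervals $[t,t+\ell)$. Approximate the corresponding columns of $H$ by zero, at squared cost at most $2r\ell^2N$. On the other intervals $F=B+E$, and Lemma B.2 gives squared cost at most $2\ell(\delta'^2+N/T)$. ∎

## C Proofs - mSSA Error

### C.1 Concentration Inequalities

The entries of $Z=Y-F$ are independent and centered, with variances in $[\gamma^{-2}/\rho,\,C/\rho]$. Admissibility implies $1/\rho\le T$, so $\mathbb E\|Z\|^4\le C(NT)^5$.

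Below, *with high probability* means outside an event of probability $(NT)^{-a}$. The constant $a$ can be made as large as we wish by enlarging $C$ and $C_0$. By Cauchy–Schwarz, the contribution of the exceptional event to $\mathbb E(\|Z\|^2+NT)$ can then be made smaller than any fixed negative power of $NT$.

**Lemma C.1.** Each of the following holds with high probability.

(i) A given $m\times n$ matrix of distinct entries of $Z$, with $\rho\max(m,n)\ge\lambda^2$, has operator norm at most $C\sqrt{(m+n)/\rho}$.

(ii) For a given array $v$, $|\langle v,Z\rangle|\le C\big(\sqrt{\lambda/\rho}\,\|v\|+\lambda^{3/2}\|v\|_{\max}/\rho\big)$.

*Proof.* Multiply each entry by $\mathbf 1\{|\eta_n(t)|\le C\sqrt\lambda\}$. With high probability this changes nothing. The new entries have means of size at most $(NT)^{-2}$. After centering, they have variance at most $C/\rho$ and are bounded by $K=C\sqrt\lambda/\rho$. Bernstein's inequality gives (ii).

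For a matrix with such independent centered entries, [4, Corollary 3.12 and Remark 3.13] shows that the operator norm exceeds $C\sqrt{(m+n)/\rho}+x$ with probability at most $(m+n)e^{-cx^2/K^2}$. Taking $x=C\lambda/\rho$ gives (i). ∎

### C.2 Thresholding Error

**Lemma C.2.** With $\tau$ as in Section 3.1, put $\psi_L=\Psi_\tau(M_L(F))+\Psi_\tau(M_L'(F))$. Then
$$\frac{c\,\psi_L}{NT}\le\operatorname{Err}^{\rm or}_L\le\operatorname{Err}_L\le\frac{4\psi_L}{NT}+T^{-2}.$$

*Proof.* Let $M$ be either Page matrix of $F$, and let $Z$ now denote its noise matrix. Transpose if necessary so that they are $m\times n$ with $n\ge m$. Then $n/\rho\ge c\tau^2$. Every truncated SVD has the form $\Pi(M+Z)$ for an orthogonal projector $\Pi$, and its squared error is
$$\|\Pi Z\|^2+\|\Pi^\perp M\|^2.$$
The event $\mathcal E=\{\|Z\|_{\rm op}\le\tau/2\}$ has high probability.

**Upper bound.** On $\mathcal E$, thresholding at $\tau$ keeps at most $\#\{j:s_j(M)>\tau/2\}$ components. Hence $\|\Pi Z\|^2\le\Psi_\tau(M)$. Also $s_j(\Pi^\perp M)\le\min(s_j(M),3\tau/2)$, so $\|\Pi^\perp M\|^2\le\frac94\Psi_\tau(M)$. The complement of $\mathcal E$ accounts for the term $T^{-2}$.

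**Lower bound.** Define the deterministic matrix $\Gamma=\min(MM^\top/\tau^2,1)^{1/2}$ by functional calculus. It satisfies
$$\|\Gamma\|_{\rm op}\le1,\qquad\tau^2\|\Gamma\|^2=\Psi_\tau(M),\qquad\|\Gamma\Pi^\perp\|\le\|\Pi^\perp M\|/\tau.$$
On $\mathcal E$, simultaneously for all projectors $\Pi$,
$$\|\Gamma Z\|\le\|\Gamma\Pi Z\|+\|\Gamma\Pi^\perp\|\,\|Z\|_{\rm op}\le\|\Pi Z\|+\|\Pi^\perp M\|.$$
The oracle's expected squared error is therefore at least
$$\tfrac12\mathbb E\big[\|\Gamma Z\|^2\mathbf 1_{\mathcal E}\big]\ge\tfrac12\|\Gamma\|^2\Big(\frac n{\gamma^2\rho}-\mathbb E\big[\|Z\|^2\mathbf 1_{\mathcal E^c}\big]\Big)\ge c\,\Psi_\tau(M).\qquad∎$$

### C.3 Proof of Theorem 4.1 and Corollary 4.1

Note that $\tau^2/(NT)=C_0\rho^{-1}(1/\ell+\ell/(NT))$. Part (i) follows from Proposition 2.1, (1) and Lemma C.2.

The two Page matrices together contain every entry of $F$, so $\psi_L\ge\min(\tau^2,\|F\|^2)$. This gives (iii). Since $\tau^2\ge N$ and $\|F\|^2\le NT$, it also gives $\psi_L\ge\|F\|^2/T$.

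For (ii), use (1) to choose approximants with $\psi_L=\tau^2k_L+\delta_L^2$. Theorem 2.1 yields
$$NT\,\mathcal C_\ell(F)\le C\Big(\Lambda(\mathcal L)\,\tau^2k\log^2T+\delta^2+\frac{\|F\|^2}{T^2}\Big)\le\frac{C\Lambda(\mathcal L)\log^2T}{|\mathcal L|}\sum_{L\in\mathcal L}\psi_L.$$
Lemma C.2 completes the proof of (ii).

For the corollary, apply (ii) to the set $\mathcal L$ of exceptional windows, or of exceptional prime windows, if it is nonempty. This gives $|\mathcal L|\le C\Delta(\mathcal L)\,\ell\log^2T/K$. Now use the bounds on $\Delta$ and on the number of prime windows from Section 2.3. ∎

## D Proofs - pSSA and the Minimax Bound

### D.1 Error of One Pass

In a given pass, write $A_t=A_t(F)$ and $Z_t=A_t(Z)$. By Lemma C.1(ii) and $\rho\ell\ge\lambda^2$, with high probability every entry of every $Z_t$ has modulus at most $C\sqrt{\lambda/\rho}$. There are at most $4|I|/\ell$ values of $t$. Together with Lemma C.1(i), this shows that with high probability
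$$\|Z_t\|_{\rm op}\le\kappa\ \text{ for all }t,\qquad\sum_t\|\operatorname{row}_\omega Z_t\|^2\le\mu^2\ \text{ for all }\omega.\tag{5}$$

**Lemma D.1.** Assume (5). Let $\Omega^*$ be any set of frequencies, with coordinate projector $\Pi_*$, and put $\psi=\sum_t\Psi_\kappa(\Pi_*^\perp A_t)$. Averaging over the random pruning,
$$\mathbb E\sum_t\|\widehat A_t-A_t\|^2\le C\big(\mu^2|\Omega^*|+\psi\big).$$

*Proof.* **Step 1: Pruning.** In round $i$, let $\Pi$ project onto the rows outside $\Omega^*\cup\Omega_i$. Let $\Sigma_t$ be the diagonal matrix of the $q_{i,t}$ retained singular values. Then
$$\Pi_*^\perp U_t=\Pi U_t=\Pi(A_t+Z_t)V_t\Sigma_t^{-1},\qquad\|\Sigma_t^{-1}\|_{\rm op}\le1/(4\kappa).$$
Split $\Pi A_t=A'+A''$ optimally in (1), with threshold $\kappa$. Project $\Pi U_t$ onto the range of $A'$ and onto its complement. This gives
$$\|\Pi U_t\|^2\le\operatorname{rank}A'+\frac{\|A''\|^2}{8\kappa^2}+\frac{q_{i,t}}8\le\frac{\Psi_\kappa(\Pi_*^\perp A_t)}{\kappa^2}+\frac{q_{i,t}}8.$$
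So the next frequency falls outside $\Omega^*$ with probability at most $\psi/(\kappa^2q_i)+1/8$.

As long as $\kappa^2q_i>3\psi$, each round therefore adds a new element of $\Omega^*$ with conditional probability at least $1/2$. The first round with $\kappa^2q_i\le3\psi$ has expected index at most $2|\Omega^*|$. The selected round $j$ thus satisfies
$$\mathbb E[j\mu^2+q_j\kappa^2]\le2\mu^2|\Omega^*|+3\psi.\tag{6}$$

**Step 2: Thresholding.** The terms $Y_tQ_t$ contribute squared error $\sum_t\|Z_tQ_t\|^2\le q_j\kappa^2$.

Let $x_\omega$ be row $\omega$ of $A_t(\mathrm{Id}-Q_t)$, concatenated over $t$. It is observed with noise of norm at most $\mu$. Thresholding at $2\mu$ estimates it with error at most $3\min(\mu,\|x_\omega\|)$. The rows in $\Omega^*\cup\Omega_j$ therefore cost at most $9\mu^2(|\Omega^*|+j)$.

For the other rows, take $\Pi$ from round $j$. We have $\|\Pi Y_t(\mathrm{Id}-Q_t)\|_{\rm op}\le4\kappa$. So each singular value of $\Pi A_t(\mathrm{Id}-Q_t)$ is at most $5\kappa$, and is also at most the corresponding singular value of $\Pi_*^\perp A_t$. These rows have $\sum_\omega\|x_\omega\|^2\le25\psi$. Adding the three contributions and using (6) proves the lemma. ∎

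### D.2 Proof of Theorem 4.2

**A fixed scale.** Fix a $(b,r,\delta)$-decomposition at scale $\ell$, and put
$$\Xi=\frac{bNT}{\rho\ell}+\frac{r(\ell+N)}\rho+\delta^2+\frac NT.$$
Consider any pass used for $\widehat F_\ell$, and let $\ell'\le\ell$ be its scale. Let $\Omega^*$ contain each $\omega$ for which $\omega/\ell'$ is within $4d/\ell'$ of one of the $b$ arcs. Then $|\Omega^*|\le(8d+2)b$. We bound the three parts of $\psi$.

- By Lemma B.1(ii), outside the rows $\Omega^*$ each entry in column $n$ of $A_t(B)$ has modulus at most $T^{-2}\|B_n\|$. The squares of all these entries sum to at most $4T\cdot T^{-4}\|B\|^2\le4N/T$.
- We have $\sum_t\operatorname{rank}A_t(S)\le9r$. In the main pass each block meets at most eight of the intervals, and a boundary pass has only nine intervals.
- We have $\sum_t\|A_t(E)\|^2\le\delta^2$.

Thus $\psi\le9r\kappa^2+2\delta^2+8N/T$. In every pass, $\mu^2\le C\lambda NT/(\rho\ell)$ and $\kappa^2\le C(\ell+N)/\rho$. At the times a pass outputs, $\operatorname{Syn}(A_t)=F$. By Lemmas D.1 and B.1(i), each of the $O(\lambda)$ passes has expected squared error at most $C\lambda^2\Xi$ when (5) holds.

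The times estimated by zero cost at most $\min(4N\lambda^2/\rho,\|F\|^2)$. This is at most $4\lambda^2\Xi$, because either $b+r\ge1$ and $\Xi\ge N/\rho$, or $\delta\ge\|F\|$. Clipping only reduces the error, and it makes failure of (5) negligible. Hence
$$\frac{\mathbb E\|\widehat F_\ell-F\|^2}{NT}\le C\lambda^3\big(\mathcal C_\ell^*(F)+T^{-2}\big).\tag{7}$$

**Choice of scale.** After one set is hidden, the data follow our model with rate $\rho/2$. So (7) holds for each candidate. Given the split and the candidates, $Z$ retains its original law on the hidden set.

Let $e_\ell$ be the norm of $\widehat F_\ell-F$ on that set, and let $\hat\ell$ be the selected scale. Apply Lemma C.1(ii) to all differences of two candidates. With high probability, for every $\ell$,
$$e_{\hat\ell}^2\le e_\ell^2+C\sqrt{\lambda/\rho}\,(e_{\hat\ell}+e_\ell)+C\lambda^{3/2}/\rho.$$
Therefore $e_{\hat\ell}^2\le Ce_\ell^2+C\lambda^{3/2}/\rho$. Take expectations, add the two sets, and apply (7). ∎

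### D.3 Proof of Proposition 4.1

Suppose the class contains panels $F_\xi$, $\xi\in\{0,1\}^D$, such that
$$c\alpha^2V\,d_H(\xi,\xi')\le\|F_\xi-F_{\xi'}\|^2\le\alpha^2V\,d_H(\xi,\xi'),\qquad\alpha^2=\min\{1,1/(\rho V)\},$$
where $d_H$ is Hamming distance. Neighbors then have Kullback–Leibler divergence at most $1/2$. By Assouad's lemma [15, Theorem 2.12], every estimator of $\xi$ has worst-case expected Hamming error at least $cD$. Rounding an estimate of $F$ to the nearest $F_\xi$ shows that its worst-case squared error is at least $cD\min(V,1/\rho)$. We construct one such family for each term of the bound.

**Bands.** We may assume $1\le b\le\ell$. Put $V=\lceil2\ell/b\rceil$ and
$$\varphi(t)=\Big(\frac{\sin(\pi t/V)}{\pi t/V}\Big)^2.$$
Its spectrum lies in an arc of length $2/V\le b/\ell$. Its translates by multiples of $V$ sum to one, and $\varphi\ge0.8$ for $0\le t\le V/4$.

Take $f_n(t)=\alpha\sum_{0\le j<\lfloor T/V\rfloor}\xi_{nj}\varphi(t-jV)$. These panels are bounded by one and satisfy the norm cap. Each differing bit forces a difference of at least $0.6\alpha$ at $V/4$ or more entries, and the upper distance bound follows from $\sum_t\varphi(t)=V$. With $D=N\lfloor T/V\rfloor$, the lower bound is $cNT\min\{1,b/(\rho\ell)\}$.

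**Local factors.** Assume $r\ge1$. Put $m=\min(\ell,N)$ and $n=\max(\ell,N)$. Put also
$$P'=\min(r,\lfloor T/\ell\rfloor),\qquad q=\min(m,\lfloor r/P'\rfloor),\qquad V=\lfloor m/q\rfloor.$$
In each of $P'$ blocks, place $\alpha$ times a $q\times n$ array of bits, repeated $V$ times along the shorter side of the block. Set all other entries to zero. The ranks sum to at most $r$, and $D=P'qn$. The lower bound is $c\min(P'mn,\,P'qn/\rho)$.

If $P'=r$, this equals $crn/\rho$, because $q=1$ and $\rho m\ge1$. Otherwise $P'mn\ge NT/2$ and $P'q\ge\min(P'm,r/2)$, so it is at least $c\min(NT,rn/\rho)$. Taking the larger of the bounds from the two families proves the proposition. ∎
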